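# EXACT RATES AND REGRET THRESHOLDS FOR RESOURCE MEMORY BEFORE THE TASK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A system that defers computation may have to summarize its outstanding costs before it learns its objective. For three depths and fixed regret $0<\rho<1/10$, a recent law gives the necessary memory as $\Theta_\rho(d\log(1+R/d))$ bits, where $R$ is the horizon and $d$ is the reward rank. We determine the same quantity up to a factor $1+o(1)$, uniformly in rank and regret. For example, when $1\ll d/\rho\ll R$, the answer is $(\frac1{8\rho}-2\rho)\,d\log_2(\rho R/d)$ bits. The lower bound uses the Hilbert transform, and a randomized code attains it. For arbitrary prices and any number $K$ of depths, we prove a joint law in horizon, rank, precision, regret and depth, with absolute constants. We also show that, for ranks at least two, the need for memory ends exactly at regret $e^{-1/(K-2)}$.

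## 1 INTRODUCTION

When a model exits early at one token, a later token can force it to finish the skipped work. Two histories with equal spending can therefore leave different amounts of usable budget. Anonymous (2026), called *the source* below, asks how many bits about the history must be kept if the reward is announced afterwards.

A single decision shows the difficulty. Suppose an expensive first action gains $G$ after one history and loses $\Lambda$ after another. An actor who confuses the two histories incurs regret $G\Lambda/(G+\Lambda)$, even with optimal randomization. A good summary must spend its bits where this quantity is large.

The source finds the order of the required memory at fixed regret, but its constants are far apart. For $1\ll d\ll R$, its coefficients of $d\log_2(R/d)$ are $1-h_2(3\rho)$ from below and $1/\rho$ from above, where $h_2$ is binary entropy. At $\rho=1/20$ these are $0.39$ and $20$. Their ratio diverges as $\rho\to0$, a limit the source leaves open.

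We close this gap without changing the histories, the reward class or the feedback (Theorem 1). In the example, the true coefficient is $2.4$. We then extend the source's precision law to vanishing regret and every depth (Theorem 2), and identify the full range of regrets in which its order holds (Theorem 3).

## 2 RELATED WORK

The source is the closest work, and we know of no later improvement of its laws. The model, the dyadic family, the use of an irreversible early choice and conservative threshold rounding all come from it. Table 1 lists what changes.

Table 1: Comparison with Anonymous (2026).

| Question | Source | This paper |
|---|---|---|
| Memory on the dyadic family | Order at fixed regret | Exact leading term |
| Vanishing regret | Open | Uniform down to $\rho=0$ |
| More than three depths | Upper bounds | Matching bounds, uniform in $K$ |
| Regret range of the worst-case law | Stated for $\rho<1/10$ | Exactly $\rho<e^{-1/(K-2)}$, for $d\ge2$ |

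The MPH classes were introduced by Feige et al. (2015), and their deletion inequality appears in Ezra et al. (2019). Deletion repair for knapsacks is used by Bienstock (2008). We use enumerative coding (Cover, 1973) and the standard block-hashing and augmented-index methods for comparing integers (Miltersen et al., 1998).

Srinivasan and Yehudayoff (2023) use the Hilbert kernel to determine the discrepancy of greater-than. We borrow that choice of kernel. In place of their spectral estimate we use an entropy estimate, derived from an identity of Stein and Weiss (1959). It is a version of Zygmund's $L\log L$ inequality, whose best constant was studied by Pichorides (1972). The randomization behind Theorem 3 adapts minimax-regret pricing (Bergemann and Schlag, 2008), where the constant $1/e$ already occurs.

## 3 MODEL AND INFORMATION CONTRACT

A word $z$ assigns a depth in $\{1,\dots,K\}$ to each position. With $r_i=\max_{j\ge i}z_j$, its cost is

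$$C(z)=\sum_i\big[\ell_ir_i+c_i-Q_i\mathbf 1\{z_i<r_i\}\big]=\sum_i\big[(\ell_i-Q_i)r_i+Q_i\max(z_i,r_i-1)+c_i\big].\tag{1}$$

Prices are *legal* if $\ell_i\ge Q_i\ge0$ and $\ell_i+c_i\ge0$. The second expression shows that cost is coordinatewise nondecreasing. Position $i$ is *tight* if $z_i=r_i$.

For a history $p$ and a future $w=(w_0,\dots,w_{R-1})$, splitting the sum gives $C(pw)=g_{\max w}+D(w)$. Here $D$ is the standalone future cost and $g_1\le\dots\le g_K$ are the *liabilities* of $p$. A future is feasible if $C(pw)\le B$.

**Handoff.** An instance consists of public prices, a budget and a finite family of histories, each with a feasible future. The histories share their suffix maxima and spending, which makes $g_1,g_2$ public (source, Appendix A.2).

An encoder sees the history and emits $b$ bits. An actor then receives the message and a utility, and chooses depths in order. Before each choice it sees exact spending and the *guard*, the set of depths that still admit a feasible completion. Shared and private coins are allowed. For every history and utility, the final word must be feasible almost surely, and its expected utility must be within $\rho$ of the feasible optimum.

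**Rewards.** A word activates the pairs $(i,M)$ with $3\le M\le w_i$. A PH-$d$ reward puts nonnegative weights on nonempty sets of at most $d$ pairs, called edges, and pays for each fully activated edge. An MPH-$d$ reward is a maximum of PH-$d$ rewards. The utilities are the MPH-$d$ rewards with values in $[0,1]$. At $K=3$, pairs are simply positions, and this is the source's class.

Logarithms are binary unless written $\ln$. For $0\le\rho\le1$, put

$$k=\min\{R,d/\rho\},\qquad L=k\log(1+R/k),$$

with $k=R$ when $\rho=0$. Constants without subscripts are absolute.

## 4 AN EXACT COMPLEMENTARITY–MEMORY LAW

**The dyadic family.** Let $s=R-2$, $h=\lfloor s/2\rfloor$ and $\delta=2^{-s}$. The source (Appendix W.1) builds one history for each $s$-bit integer $u$ with exactly $h$ ones. These histories have identical public observations, including spending $C_0$. Fees are zero, and

$$g=(C_0,\,C_0,\,C_0+1-(u+1)\delta),\quad \ell=Q=(1,\delta,2\delta,\dots,2^{s-1}\delta,\delta),\quad B=C_0+6.\tag{2}$$

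Let $b_d(\rho)$ be the least message length on this family. It is the quantity in the source's main theorem. Define

$$\varphi(m)=\min\Big\{\frac14,\ \frac d{(\sqrt m+\sqrt{m+1})^2}\Big\},\qquad \omega_j=\Big(1-\frac\rho{\varphi(j+1)}\Big)_+.$$

Let $\mathcal H(z)=(1+z)\log(1+z)-z\log z$ be the entropy of a geometric variable with mean $z$, and set

$$\Psi=\max\Big\{\sum_{j=1}^h\omega_j\mathcal H(z_j):\ z_j\ge0,\ \sum_jz_j\le R/2\Big\}.\tag{3}$$

**Theorem 1 (Exact memory law).** *For all $R\ge4$, $d\ge1$ and $0\le\rho\le1/4$,*

$$b_d(\rho)=\Psi+O(L^{2/3}\log L).$$

*In particular, $b_d(\rho)=(1+o(1))\Psi$ as $R\to\infty$, uniformly over all $d$ and all $0\le\rho\le1/10$. For $\rho\ge1/4$, $b_d(\rho)=0$.*

**Corollary 4.1 (Closed forms).** *As $R\to\infty$:*

1. *For fixed $d$ and $\rho>0$,*
$$b_d(\rho)=\Big[\sum_{m\ge2}\big(1-\rho/\varphi(m)\big)_++o(1)\Big]\log R.$$
2. *If $d/\rho\to\infty$, $d/\rho=o(R)$ and $\rho\le\rho_0<1/4$, then*
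$$b_d(\rho)=(1+o(1))\Big(\frac1{8\rho}-2\rho\Big)\,d\log\frac{\rho R}d.$$
3. *If $d\ge R/2+1$ and $\rho\le1/4$, then $b_d(\rho)=(1-4\rho)R+o(R)$.*

**Why the constants agree.** Describe $u$ by the runs of zeros before its successive ones. Confusing histories that first differ in run $j$ costs regret $\varphi(j+1)$ in the worst case. The encoder can therefore omit each piece of that run's description with probability $\rho/\varphi(j+1)$. Short hashes tell the actor when an omitted piece matters. The Hilbert-transform bound shows that no code saves more to first order. Formula (3) chooses the run lengths that are most expensive to describe. Appendix B gives the proof.

**All prices, precisions and depths.** Let $\mathcal B_d(K,R,P,\rho)$ be the largest minimum message length over legal instances in which each $g_M$ lies on a public affine grid of step $2^{-P}$ within a public interval of width at most one. The case $K=3$ is the quantity in the source's Theorem 2.

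**Theorem 2 (Joint law).** *For all integers $K\ge3$, $R\ge4$ and $P,d\ge1$, and all $0\le\rho\le1/14$,*

$$\mathcal B_d(K,R,P,\rho)=\Theta\Big((K-2)\min\Big\{P,\ k\log\Big(1+\frac{R+K}k\Big)\Big\}\Big).$$

*For $K=3$, this holds throughout $0\le\rho\le1/6$.*

Rank and regret thus enter the order only through $d/\rho$, and the costs of the hidden liabilities add. Appendix C proves both bounds.

**Theorem 3 (Regret threshold).** *Let $\rho_K=e^{-1/(K-2)}$. If $\rho\ge\rho_K$, every instance can be solved with zero bits. If $0<\rho<\rho_K$, $2\le d\le R$, and $R,P$ exceed a constant depending only on $K$ and $\rho$, then*

$$\mathcal B_d(K,R,P,\rho)=\Theta_{K,\rho}\big(\min\{P,\ d\log(1+R/d)\}\big).$$

At three depths the threshold is $1/e$. It exceeds $1/4$ because general tapes allow many competing commitments, whereas the dyadic tape allows two. Appendix D gives the proof.

## 5 A PREDICTION WITNESS WITH TWO PLANS

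Suppose each activated position reveals an independent unbiased bit. Prediction heads with weights $a_j$, summing to one, predict parities of sets $E_j$ under label noise $\eta<1/2$. The source (Appendix AC.1) shows that acquiring $S$ gives Bayes risk $\frac12-(\frac12-\eta)\sum_ja_j\mathbf 1\{E_j\subseteq S\}$, whatever values are observed.

The hard utilities for Theorem 1 are PH-$d$ rewards of total weight one (Lemma A.2). The exact law therefore also holds for these prediction tasks, with $|E_j|\le d$, any number of heads, and excess risk $(\frac12-\eta)\rho$. Given the history, each hard task is optimized by checking two plans.

## 6 ACHIEVABILITY

The upper bound in Theorem 2 needs neither randomness nor feedback.

**Theorem 4 (Skeleton code).** *Every legal instance has a safe deterministic code with regret at most $\rho$ and length $O\big((K-2)\,k\log(1+(R+K)/k)\big)$.*

**Why the code is short.** The source's thresholds record the entire sequence of suffix maxima of a plan, which is costly when $K$ grows. We keep only $O(k)$ tight positions and approximate the remaining cost by one number. The positions are chosen so that clearing any one of about $k$ disjoint intervals pays for the approximation error. One of these intervals carries little reward (Appendix C.1).

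## 7 DISCUSSION

**A finite case.** At $R=258$, $d=257$ and $\rho=1/20$, the source proves $97.93\le b_d(\rho)\le252$. Our lower bound gives $b_d(\rho)\ge190$ (Appendix B.6).

**Scope and open directions.** Computation is unrestricted, as in the source's worst-case laws. The code of Theorem 1 uses the shared randomness that the contract permits. We do not determine the leading constant over arbitrary tapes, or the rank-one threshold in Theorem 3. The hard families for Theorems 2 and 3 share suffix maxima, spending and the initial guard, but need not share a depth histogram.

## 8 CONCLUSION

On the dyadic family, resource memory equals the weighted entropy (3) to first order. Over all tapes and at small regret, its order is set by horizon, precision, depth and the ratio $d/\rho$. For rewards with pairwise or larger interactions, memory remains necessary at every regret below $e^{-1/(K-2)}$.

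## REFERENCES

Anonymous. Reward interactions and precision govern resource memory before the task. Submission to ICLR 2027, 2026.

D. Bergemann and K. H. Schlag. Pricing without priors. *Journal of the European Economic Association*, 6(2–3):560–569, 2008.

D. Bienstock. Approximate formulations for 0-1 knapsack sets. *Operations Research Letters*, 36(3):317–320, 2008.

T. M. Cover. Enumerative source encoding. *IEEE Transactions on Information Theory*, 19(1):73–77, 1973.

T. Ezra, M. Feldman, E. Neyman, I. Talgam-Cohen, and S. M. Weinberg. Settling the communication complexity of combinatorial auctions with two subadditive buyers. In *FOCS*, 2019.

U. Feige, M. Feldman, N. Immorlica, R. Izsak, B. Lucier, and V. Syrgkanis. A unifying hierarchy of valuations with complements and substitutes. In *AAAI*, 2015.

P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson. On data structures and asymmetric communication complexity. *Journal of Computer and System Sciences*, 57(1):37–49, 1998.

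S. K. Pichorides. On the best values of the constants in the theorems of M. Riesz, Zygmund and Kolmogorov. *Studia Mathematica*, 44:165–179, 1972.

S. Srinivasan and A. Yehudayoff. The discrepancy of greater-than. *arXiv:2309.08703*, 2023.

E. M. Stein and G. Weiss. An extension of a theorem of Marcinkiewicz and some of its applications. *Journal of Mathematics and Mechanics*, 8:263–284, 1959.

## GUIDE TO THE APPENDICES

Appendix A contains two lemmas about comparisons. Appendix B proves Theorem 1 and Corollary 4.1. Appendix C proves Theorems 4 and 2, and Appendix D proves Theorem 3.

## A COMPARISONS AND THEIR INFORMATION COST

### A.1 A sharp information bound

**Lemma A.1.** *Let $X$ be uniform on $\{0,\dots,N-1\}$, let $Z$ be any observation, and let $\alpha,\beta\ge0$. Suppose each cut $y\in\{1,\dots,N-1\}$ has a randomized test based on $Z$. Given $X=x$, it accepts with probability at most $\alpha$ if $x<y$, and at least $1-\beta$ if $x\ge y$. Then*

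$$I(X;Z)\ge(1-\alpha-\beta)\log N-\log(1+\ln N)-4.\tag{4}$$

*If $N=2^t$ and $\alpha+\beta\le1$, then also*

$$I(X;Z)\ge t\,[1-h_2((\alpha+\beta)/2)].\tag{5}$$

*Proof.* Inequality (5) is the usual augmented-index bound. Given the higher bits of $X$, a midpoint cut predicts the next bit with error at most $(\alpha+\beta)/2$. Apply Fano's inequality and the chain rule.

For (4), work in nats. The identity of Stein and Weiss (1959) states that, for $E\subset\mathbb R$ of finite measure and $\lambda>0$,

$$\Big|\Big\{y:\Big|\,\mathrm{p.v.}\!\int_E\frac{dv}{v-y}\Big|>\lambda\Big\}\Big|=\frac{2|E|}{\sinh\lambda}.$$

For a probability vector $p$, define

$$a(x,y)=\mathrm{p.v.}\!\int_x^{x+1}\frac{dv}{v-y}=\ln\Big|\frac{x+1-y}{x-y}\Big|,\qquad F(p)=\int_0^N\Big|\sum_xp_x\,a(x,y)\Big|\,dy.$$

If $p$ is uniform on $n$ points, the identity gives

$$F(p)\le\frac1n\int_0^\infty\min\Big\{N,\frac{2n}{\sinh\lambda}\Big\}d\lambda\le2+2\ln\coth\frac nN\le2\ln\frac Nn+4.$$

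Here we split the integral at $2n/N$ and used $\coth v\le1+1/v$.

A general $p$ is a mixture, over $n$, of the uniform distributions on its $n$ most likely points. A point drawn from component $n$ has probability rank at most $n$. Gibbs' inequality, against weights proportional to $1/\mathrm{rank}$, gives

$$H(p)\le\mathbb E\ln(\mathrm{rank})+\ln(1+\ln N)\le\mathbb E\ln n+\ln(1+\ln N).$$

Since $F$ is convex,

$$F(p)\le2\big[\ln N-H(p)+\ln(1+\ln N)+2\big].\tag{6}$$

For real $y\in(0,N)$, let $\sigma_y(Z)\in[-1,1]$ be twice the acceptance probability at cut $\lceil y\rceil$, minus one. Cut $N$ always rejects. The kernel $a(x,y)$ is positive for $y<x$ and negative for $y>x+1$, and $\int_x^{x+1}|a(x,y)|\,dy=2\ln2$.

Moreover, $\int_0^xa(x,y)\,dy=(x+1)\ln(x+1)-x\ln x$, whose average over $x$ is $\ln N$. By symmetry, the average of $\int_{x+1}^N|a(x,y)|\,dy$ is also $\ln N$. Hence

$$\mathbb E\int_0^N\sigma_y(Z)\,a(X,y)\,dy\ge(1-2\beta)\ln N+(1-2\alpha)\ln N-2\ln2.$$

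The left side is at most $\mathbb EF(p_{X\mid Z})$. Apply (6) and convert to bits, using $(2+\ln2)/\ln2<4$. ∎

When $Z$ consists of the message and the shared coins, its information about the history is at most $b$.

### A.2 Tasks that force a comparison

**Lemma A.2.** *Fix an early pair at position $0$ and $m\ge1$ later target pairs. Suppose the targets can be activated together after every history. There is a PH-$d$ task, and there are $\alpha,\beta\ge0$ depending only on $m,d,\rho$ with $\alpha+\beta=\rho/\varphi(m)$, for which the following holds. An actor with regret at most $\rho$ activates the early pair with probability at least $1-\beta$ if all $m+1$ pairs are jointly feasible, and with probability at most $\alpha$ otherwise.*

*Proof.* We construct a reward of total weight one that loses $G$ without the early pair, and $G+\Lambda$ without any one target.

If $m<d$, put weight $1/2$ on the target set and $1/2$ on that set together with the early pair. Then $G=\Lambda=1/2$.

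If $m\ge d$, set

$$G=\frac d{\sqrt{m+1}\,(\sqrt m+\sqrt{m+1})},\qquad\Lambda=\frac d{\sqrt m\,(\sqrt m+\sqrt{m+1})}.$$

Arrange the targets on a cycle. Give each of the $m$ arcs of length $d$ weight $(1-G)/m$. Give each of the $m$ arcs of length $d-1$, together with the early pair, weight $G/m$. Arcs are counted with multiplicity. Removing a target loses $(d-G)/m=G+\Lambda$.

In both cases $1/G+1/\Lambda=1/\varphi(m)$. When everything fits, skipping the early pair loses at least $G$. Otherwise, taking it loses at least $\Lambda$ relative to activating only the targets. These losses hold whatever the actor learns later. Take $\alpha=\rho/\Lambda$ and $\beta=\rho/G$. ∎

## B THE EXACT LAW ON THE DYADIC FAMILY

### B.1 Reduction to the first action

Call position $s+1$ the *anchor*. For an activation set $S$, put $t(S)=\sum_{i\in S,\,1\le i\le s}2^{i-1}$. By (1) and (2), a nonempty $S$ is feasible exactly when

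$$(u+1)\delta\ge\sum_{i\le\max S}\ell_i+\sum_{i\in S}Q_i-3.$$

This gives three rules.

- A set without position $0$ is always feasible.
- A set with position $0$ and the anchor is feasible exactly when $t(S)\le u$.
- A set with position $0$ and no anchor is feasible exactly when $t(S)<2^{s-1}$ or $t(S)\le u+2$.

Fix a reward $f$. An actor who skips position $0$ can earn $W=f(\{1,\dots,R-1\})$. An actor who activates it learns $u$ from the spending. It can then earn $E(u)$, the best feasible reward that includes position $0$. The function $E$ is nondecreasing, and only the first action matters.

Consider a set of histories with least element $u$ and greatest element $u'$. Unless one first action is optimal throughout, both $G=E(u')-W$ and $\Lambda=W-E(u)$ are positive. Activating with probability $G/(G+\Lambda)$ then has regret at most

$$G\Lambda/(G+\Lambda)\le1/4\tag{7}$$

on the whole set. This proves $b_d(\rho)=0$ for $\rho\ge1/4$.

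### B.2 Regret within a cell

Read the bits of $u$ below its top bit, from high to low. Its $j$th *run* is the number of consecutive zeros immediately before the $j$th one. If the top bit is one, define run $h$ to be zero. Among histories with the same top bit, a lexicographically smaller run sequence means a larger $u$.

A *level-$j$ cell* consists of the histories with a given top bit, bottom bit and first $j$ runs.

**Lemma B.1.** *On a level-$j$ cell, the rule of B.1 has regret at most $\varphi(j+2)$.*

*Proof.* Assume $G,\Lambda>0$, and let $S\ni0$ attain $E(u')$. It is infeasible at $u$.

Let $I$ be the interval of $s$-bit integers that agree with $u$ from the top bit through the one ending run $j$. For $j=0$, only the top bit is fixed. If $u'+2\notin I$, all free bits of $u'$ other than the bottom bit are ones. Since $u$ and $u'$ have the same bottom bit and the same number of ones, this would force $u=u'$. Thus $u'+2\in I$. The feasibility rules give $u<t(S)\le u'+2$, so $t(S)\in I$.

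Consider the following $m=j+2$ disjoint subsets of $S\setminus\{0\}$:

- each of the $j$ ones ending the shared runs;
- all ones of $t(S)$ among the free bits;
- the top bit if it is one, and the anchor otherwise.

If the top bit is zero, then $t(S)<2^{s-1}$. The anchor must then belong to $S$, and deleting it restores feasibility at $u$. Every other listed deletion reduces $t(S)$ to at most $\min I\le u$, and so also restores feasibility.

Take a PH-$d$ component attaining $f(S)$, and keep only its edges inside $S$. Let $a$ be the weight of those containing position $0$. Since $W\ge f(S)-a$, we have $G\le a$. An edge containing $0$ meets at most $d-1$ of the subsets, and any other edge meets at most $d$. Some deletion therefore loses at most $(d-a)/m$.

It follows that $(m+1)G+m\Lambda\le d$. Cauchy–Schwarz gives $1/G+1/\Lambda\ge(\sqrt m+\sqrt{m+1})^2/d$. Combine this with (7). ∎

### B.3 Bands and counting

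The weights $\omega_1,\dots,\omega_h$ are nonincreasing. Let $n$ be the number that are positive. Then $n\le k\le L\le R$. For $m\ge2$ we have $\varphi(m)\ge1/(5m)$.

Put $T=\lceil L^{1/3}\rceil$. Partition $\{1,\dots,n\}$ into consecutive *bands* $J_r=\{j:\lceil T\omega_j\rceil=r\}$, ignoring empty ones, and write $n_r=|J_r|$.

The function $\mathcal H$ is increasing and concave, with $\mathcal H(0)=0$ and $\log(1+z)\le\mathcal H(z)\le\log(1+z)+\log e$. Hence

$$\sum_{j\le n}\mathcal H(z_j)=O(L)\quad\text{whenever}\quad\sum_{j\le n}z_j=O(R).\tag{8}$$

There are $\binom{v+n_r}{n_r}$ nonnegative integer vectors of length $n_r$ with sum at most an integer $v$. The standard binomial estimates give

$$n_r\mathcal H(v/n_r)-\tfrac12\log(8n_r)\le\log\binom{v+n_r}{n_r}\le n_r\mathcal H(v/n_r).\tag{9}$$

### B.4 The upper bound

**Encoder.** For each band, round the sum of its runs up to a multiple $v_r$ of $\lceil R/T^2\rceil$. Send a header containing these numbers and the top and bottom bits of $u$.

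Rank the band's run vector among all vectors of sum at most $v_r$, in decreasing lexicographic order. Write the rank in binary, pad it with fewer than $T$ leading zeros, and cut it into $T$ equal blocks. For histories with the same header, the first differing block, if any, determines their order.

Using shared coins, reveal a uniformly random set of $\min(T,r+1)$ blocks of band $J_r$. Also send an independent random hash of each block, of length $\lceil\log(5T(n+1))\rceil$.

**Actor.** Let $y$ be the least history with the received header and $E(y)>W$. If there is none, skip position $0$. Otherwise, activating is optimal for $u\ge y$ and skipping is optimal for $u<y$.

Compare the blocks of $u$ with those of $y$ in order, using the hash whenever a block is hidden. Stop at the first detected difference.

- If that block is revealed, act on the comparison.
- If it is hidden and its band starts at index $j$, apply Lemma B.1 to the level-$(j-1)$ cell of $y$.
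- If no difference is detected, apply Lemma B.1 to the level-$n$ cell of $y$.

Both first actions are always safe, and the continuation is as in B.1.

**Regret.** Suppose all blocks agree. If $n=h$, the cell is a singleton and the regret is zero. If $n<h$, then $\omega_{n+1}=0$, so the regret is at most $\varphi(n+2)\le\rho$.

Otherwise, let the first differing block lie in a band $J_r$ starting at $j$. There is no regret when that block is revealed, which is certain if $r+1\ge T$. If $r+1<T$, it is hidden with probability

$$1-\frac{r+1}T\le\frac\rho{\varphi(j+1)}-\frac1T.$$

Charging loss one for a hash collision at that block, the regret is at most

$$\rho-\frac{\varphi(j+1)}T+\frac1{5T(n+1)}\le\rho.$$

**Length.** Put $z_j=v_r/n_r$ for $j\in J_r$. Then $\sum_jz_j\le(1+O(1/T))R/2$. By (9), the message has at most

$$\sum_{j\le n}(\omega_j+2/T)\,\mathcal H(z_j)+O(T^2\log L)$$

bits. Use (8) and $\mathcal H(\theta z)\le\theta\mathcal H(z)$ for $\theta\ge1$ to bound this by $\Psi+O(L/T+T^2\log L)$. Pad all messages to a common length.

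### B.5 The lower bound

Let $z$ attain (3), and put

$$v_r=\Big\lfloor(1-4/R)\sum_{j\in J_r}z_j\Big\rfloor,\qquad N_r=\binom{v_r+n_r}{n_r}.$$

Independently for each band, draw a run vector $X_r$ uniformly among those of sum at most $v_r$. Set the top bit and all remaining runs to zero, and append trailing zeros. This is a history of the family, because $\sum_rv_r\le R/2-2\le s-1-h$.

Increasing $v_r$ by one multiplies $N_r$ by at most $n_r+1$. Thus (9) and concavity give

$$\log N_r\ge(1-4/R)\sum_{j\in J_r}\mathcal H(z_j)-O(\log L).\tag{10}$$

Fix a band with last index $j$, and condition on the earlier bands. Order its vectors as in B.4. For a cut $y$, form the integer $t$ with top bit zero, the known earlier runs, the runs of $y$, and no further ones. It has $j$ ones, and $u\ge t$ exactly when $X_r\ge y$.

Apply Lemma A.2 with these $j$ positions and the anchor as targets. The first action is a test for the cut with $\alpha+\beta=1-\omega_j$. Its error bounds hold for every history, so they survive averaging over later bands. With $Z$ denoting the message and shared coins, (4) gives

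$$I(X_r;Z\mid\text{earlier bands})\ge\omega_j\log N_r-O(\log L).$$

Weights within a band differ by at most $1/T$. The chain rule, (8) and (10) now yield $b_d(\rho)\ge\Psi-O(L/T+T\log L)$. Together with B.4, this proves the additive estimate in Theorem 1.

### B.6 Evaluating the formula

Let $\kappa=\sum_{j\le h}\omega_j\le k$. Choosing $z_j=R/(2k)$ for $j\le n$ gives a lower bound on $\Psi$, and Jensen's inequality gives an upper bound:

$$\kappa\,\mathcal H\Big(\frac R{2k}\Big)\le\Psi\le\kappa\,\mathcal H\Big(\frac R{2\kappa}\Big).\tag{11}$$

Both sides are read as zero if $\kappa=0$.

For $\rho\le1/10$, we have $\omega_1\ge1-(\sqrt2+\sqrt3)^2/10>0.01$. We also have $\omega_j\ge1/2$ whenever $j+1\le d/(10\rho)$. Therefore $\kappa=\Omega(k)$ and $\Psi=\Omega(L)$. Since $L\ge\log(1+R)$, the relative error tends to zero uniformly. This completes Theorem 1.

Because $\kappa\log(k/\kappa)\le k$, (11) implies $\Psi=\kappa\log(R/k)+O(k)$. This gives part 1 of Corollary 4.1. For part 2, use $4m\le(\sqrt m+\sqrt{m+1})^2\le4(m+1)$ to obtain

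$$\kappa=\int_0^\infty\big(1-4\rho\max\{1,x/d\}\big)_+dx+O(1)=\Big(\frac1{8\rho}-2\rho\Big)d+O(1).$$

In part 3 every weight equals $1-4\rho$, so $\Psi=(1-4\rho)h\,\mathcal H(R/(2h))=(1-4\rho)R+O(1)$. ∎

For the finite case in Section 7, take all $N=\binom{256}{128}$ histories. Each cut uses $129<d$ targets, so $\alpha+\beta=1/5$. Since $251.6<\log N<251.7$, the right side of (4) exceeds $189$.

## C THE JOINT LAW

### C.1 The skeleton code

Put $n=\lceil k\rceil$. A *skeleton* is a word that equals one outside a set of at most $2n$ positions and is nonincreasing on that set. There are at most $\binom{R+2n}{2n}\binom{K+2n}{2n}$ skeletons.

Let $\mathcal G$ contain zero and all numbers $a(1+1/n)^j$, where $a$ is a positive member of $\{\ell_i-Q_i,\,Q_i:0\le i<R\}$ and $j$ is an integer in $[0,n\log(2RK)]$. Define

$$\mathcal T=\{-\infty\}\cup\{D(v)+x:\ v\text{ a skeleton},\ x\in\mathcal G\}.$$

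Since $1\le k\le R$, we have $\log|\mathcal T|=O(k\log(1+(R+K)/k))$.

For each $M\ge3$, send the largest element of $\mathcal T$ not exceeding the capacity $B-g_M$. The capacities for $M\le2$ are public. The actor optimizes under these capacities, which is safe. Note that they remain nonincreasing in $M$.

**Intervals of an optimum.** Let $w$ be a true optimum. A *gap* is an open interval $(i,j)$ of positions, where $j$ is tight and $i$ is either tight or $-1$. Clearing it means setting its depths to one. This changes no cost term outside the gap, because its left endpoint, if present, is tight. Write $\Delta(i,j)\ge0$ for the saving.

Savings from disjoint gaps add. A gap containing no tight position saves nothing. Let $q$ be the largest number such that some $n$ disjoint nonempty gaps each save at least $q$. Put $q=0$ if there are no $n$ such gaps, as happens when $n=R$.

Starting at $-1$, repeatedly move to the first tight position for which the crossed gap saves more than $q$. By the definition of $q$, there are at most $n-1$ moves. Keep each position reached, the tight position preceding it, and position $R-1$. Clear everything else.

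The result is a skeleton $v$. At most $n$ cleared gaps have positive saving, and each saves at most $q$. Hence $\xi=D(w)-D(v)\le nq$.

**Rounding and repair.** By (1), $\xi$ is a combination of the $2R$ numbers $\ell_i-Q_i,\,Q_i$ with coefficients in $\{0,\dots,K\}$. If $\xi>0$, it lies in $[a,2RKa]$, where $a$ is the largest of these numbers with a nonzero coefficient. So some $x\in\mathcal G$ satisfies $\xi-\xi/n\le x\le\xi$. Thus $\mathcal T$ contains a point of $[D(w)-q,\,D(w)]$, and the decoded capacity at $\max w$ is at least $D(w)-q$.

If $q=0$, the word $w$ remains available. Otherwise, clearing any one of the $n$ gaps defining $q$ gives an available word, since its maximum does not increase. An edge meets at most $d$ of those gaps. One choice therefore loses at most $d/n$, which is at most $\rho$ because $n<R$.

This proves Theorem 4. Alternatively, each liability can be sent exactly in $P+1$ bits. The shorter of the two codes gives the upper bound in Theorem 2.

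### C.2 Histories with independent liabilities

All fees in the remaining constructions are zero. Fix $t\ge1$ and redefine $\delta=2^{-t}$. Choose any $x_3,\dots,x_K\in\{0,\dots,2^t-1\}$, and put $x_2=x_{K+1}=0$.

Use consecutive past buckets $j=K,K-1,\dots,2$. Each has prices $\ell=Q=(\delta,2\delta,\dots,2^t\delta,\delta)$, of total two. In bucket $j$, the last position has depth $j$, and every other position has depth $j$ or one. Binary expansion lets the tight positions have total price

$$T_j=1+(x_{j+1}-x_j)\delta\in[\delta,2-\delta].$$

The bucket contributes $2\max(j,M)-2+T_j\mathbf 1\{j\ge M\}$ to $g_M$. Summing gives

$$g_1=g_2=C_0,\qquad g_M=C_0+(M-2)^2-x_M\delta,\tag{12}$$

where $C_0$ does not depend on $x$. These histories share their suffix maxima and spending. They satisfy the precision condition whenever $t\le P$.

### C.3 Rulers

A *ruler* is a final segment of the tape together with $q$ target pairs for each $r\in\{0,\dots,2^t-1\}$. The least word activating the targets for $r$ must have segment cost $D_0+r\delta$, with $D_0$ independent of $r$.

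Let $t=qa$, and write $r=\sum_{i<q}r_i2^{ai}$ in base $2^a$. We use two rulers. Unused positions have zero prices.

- **Position ruler.** Use groups $i=q-1,\dots,0$, each with $2^a$ positions numbered from zero. For $i\ge1$, position $j$ has $\ell=Q=j2^{ai}\delta$. In group $0$, every position has $\ell=\delta/2$ and $Q=0$. Target position $r_i$ of each group at depth three. The last target adds $(r_0+1)\delta$ within its group and fixes all earlier suffix maxima at three. Each other target adds $r_i2^{ai}\delta$.
- **Depth ruler.** Use positions labeled $i=q-1,\dots,0$, with $\ell=2^{ai}\delta$ and $Q=0$. Target depth $3+i2^a+r_i$ at label $i$. These depths decrease along the tape and are at most $q2^a+2$.

Given $N\ge2$ and an integer $1\le q\le\min\{P,N/2\}$, choose $a=\min\{\lfloor P/q\rfloor,\lfloor\log(N/q)\rfloor\}$. Then

$$q2^a\le N,\qquad\tfrac12\min\{P,\ q\log(N/q)\}\le t\le P.\tag{13}$$

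### C.4 The lower bound

Give position $0$ the prices $\ell=Q=1$. We choose a set $\mathcal M$ of $\Omega(K)$ depths. The $x_M$ with $M\in\mathcal M$ are independent and uniform, and the others are zero. Between position $0$ and the ruler lie $\nu$ *balancing* positions, which let one budget serve all $M\in\mathcal M$.

If $K<64$, take $\mathcal M=\{3\}$, $\nu=0$ and $N=R-1$. Use a position ruler.

If $K\ge64$, let $A=\lfloor K/4\rfloor$, let $\mathcal M$ consist of the largest $\lfloor K/50\rfloor$ depths, and take $\nu=2$. For $M\in\mathcal M$, the integer

$$o_M=(K-2)^2+K-(M-2)^2-M$$

satisfies $0\le o_M<K^2/25\le A^2$. Write $o_M=Ao'_M+o''_M$ with both digits in $[0,A)$. Positions $1$ and $2$ have $Q=0$, prices $A$ and $1$, and target depths $2A+o'_M$ and $A+o''_M$. Both depths lie between $A$ and $M$. Put $N=\max\{R-3,A-2\}$. Use a position ruler if $N=R-3$, and a depth ruler otherwise.

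In both cases $N=\Theta(R+K)$. Set

$$m_0=\max\{1+\nu,\lfloor d/(6\rho)\rfloor\},\qquad q=\min\{m_0-\nu,\ R-1-\nu,\ \lfloor N/2\rfloor,\ P\},$$

with $m_0=\infty$ at $\rho=0$. Either $q=P$ or $q=\Omega(k)$. The function $x\log(1+N/x)$ is increasing and concave, so (13) gives

$$t=\Omega\big(\min\{P,\ k\log(1+(R+K)/k)\}\big).$$

Consider the least word that activates $(0,M)$, the balancing targets for $M$, and the ruler targets for $r$. By (12) and the choice of $o_M$, its total cost is a constant plus $(r-x_M)\delta$. The constant is independent of $M$, $r$ and $x$; take it as $B$. The word is then feasible exactly when $r\le x_M$.

Lowering position $0$ to depth one saves at least one, so the targets alone are always feasible. The case $r=0$ shows that each first depth in $\mathcal M$ is viable. Viability of any other first depth involves only a public liability. The initial guard is therefore common to all histories.

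Apply Lemma A.2 with $m=q+\nu\le m_0$. We have $(\sqrt m+\sqrt{m+1})^2\le5.83m$ and $(\sqrt3+2)^2<13.93$. Hence $\rho/\varphi(m)\le0.995$ for $\rho\le1/14$, and also for $\rho\le1/6$ when $\nu=0$.

By (5), $I(x_M;Z)=\Omega(t)$ for every $M\in\mathcal M$. Independence gives $b\ge\sum_MI(x_M;Z)=\Omega(Kt)$, which proves Theorem 2. ∎

## D THE REGRET THRESHOLD

Write $J=K-2$.

### D.1 Zero bits at the threshold

Draw $M$ uniformly from $\{3,\dots,K\}$. Independently draw $y$ with density $J/y$ on $[\rho_K,1]$. Among words with maximum $M$ and utility at least $y$, choose one of least standalone cost. Follow it while the guard allows. If there is no such word, or the guard refuses, continue at depth one. This is safe.

Suppose an optimum has value $V>\rho_K$. Its maximum $M^*$ is at least three. Whenever $M=M^*$ and $y\le V$, the chosen word is feasible. The expected reward is therefore at least

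$$\frac1J\int_{\rho_K}^Vy\cdot\frac Jy\,dy=V-\rho_K.$$

If $V\le\rho_K$, there is nothing to prove.

### D.2 A hard tape below the threshold

Fix $0<\rho<\rho_K$. The upper bound follows from C.1. For the lower bound, all constants may depend on $K$ and $\rho$.

For $1\le i\le n$, put $y_i=\rho_K^{(n-i)/(n-1)}$. Let $\pi$ be the distribution on $\{1,\dots,n\}$ with $\pi(\{i,\dots,n\})=y_1/y_i$. As $n\to\infty$,

$$\mathbb E_\pi y_i=\rho_K\big[1+(n-1)(1-\rho_K^{1/(n-1)})\big]\longrightarrow\rho_K(1+1/J).$$

Fix $n$, with $n+1$ a power of two, such that $\gamma=\mathbb E_\pi y_i-\rho_K/J-\rho>0$.

Use the histories (12), with all $x_M$ independent and uniform. Begin the future with $Jn$ *selector* positions of price $\ell=Q=1$. Label them by $(M,i)$, in nonincreasing order of $M$. Follow them with a position ruler.

Plan $(M,i,r)$ plays depth $M$ at selector $(M,i)$, depth three at its ruler targets, and depth one elsewhere. Its liability and selector costs sum to $C_0+o_{M,i}-x_M\delta$, where $o_{M,i}$ is public and at most $\Gamma=K^2+KJn$.

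We cancel $o_{M,i}$ by modifying the ruler's last group. Give it one position for every triple $(M,i,r_0)$, all with $Q=0$, sorted by $\Gamma-o_{M,i}+r_0\delta$. Choose the prices so that twice the group's prefix sum equals this number at each position. For a suitable common budget, plan $(M,i,r)$ now costs exactly

$$B+(r-x_M)\delta.\tag{14}$$

This $B$ is at least $C_0+\Gamma$ plus the cost of an all-shallow ruler. Hence every word that is shallow on the ruler is feasible, and the guard allows every depth at every selector.

Take $N=\lfloor R/(2Jn)\rfloor$ and $q=\min\{d-1,\lfloor N/2\rfloor,P\}$ in (13). The tape needs $Jn+(q-1+Jn)2^a\le R$ positions. For sufficiently large $R$ and $P$, the number $\tau=\lfloor t/\log(n+1)\rfloor$ is positive and satisfies

$$\tau=\Omega(\min\{P,\ d\log(1+R/d)\}).$$

### D.3 Information in the presence of probing

Divide the leading bits of each $x_M$ into $\tau$ digits in base $n+1$. Let $X_j\in\{0,\dots,n\}^J$ collect the $j$th digits. Write $Y$ for the message, $\xi$ for the shared and actor coins, and $x_{<M}=(x_3,\dots,x_{M-1})$.

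For each $M$, the chain rule gives $\sum_jI(X_j;Y\mid\xi,X_{<j},x_{<M})\le b$. Fix a $j$ such that

$$I(X_j;Y\mid\xi,X_{<j},x_{<M})\le Jb/\tau\quad\text{for all }M.\tag{15}$$

Given $X_{<j}$, let $r_{M,i}$ consist of the known digits of $x_M$, then $i$, then zeros. The task pays the largest $y_i$ for which the selector pair and all targets of some plan $(M,i,r_{M,i})$ are activated. It is MPH-$d$, since each edge has $q+1\le d$ pairs.

Let $A_{M,i}$ be the event that the actor first uses a depth at least $M$ at selector $(M,i)$. Three facts hold.

1. Completing edge $(M,i)$ requires both $X_j^M\ge i$ and $A_{M,i}$. Indeed, an earlier depth at least $M$ adds at least one to (14).
2. The events $A_{M,i}$ are pairwise disjoint, because the labels $M$ are nonincreasing.
3. The event $A_{M,i}$ is determined by $(Y,\xi,X_{<j},x_{<M})$. Until a depth at least $M$ is used, spending involves only lower liabilities.

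Put $S=(n+1)^J$ and $\varepsilon=\sqrt{Jb/\tau}$. By (15) and Pinsker's inequality, the law of $(X_j,Y,\xi,X_{<j},x_{<M})$ is within total variation $\varepsilon$ of the law that makes $X_j$ and $Y$ conditionally independent given the rest.

Under the latter law, the coordinates of $X_j$ from $M$ upwards are independent of its lower coordinates and of everything that determines $A_{M,i}$. Under both laws, $X_j$ is uniform on $S$ values. Thus, for every $\zeta$ that vanishes below coordinate $M$,

$$\Pr(A_{M,i}\mid X_j=\zeta)\le p_{M,i}+2S\varepsilon,\qquad p_{M,i}:=\Pr(A_{M,i}\mid X_j=0).$$

By fact 2, some $M$ has $\sum_ip_{M,i}\le1/J$. Condition on $X_j$ having value $i$ in coordinate $M$ and zero elsewhere. The optimum is then $y_i$, so fact 1 and the regret guarantee give

$$y_i-\rho\le\sum_{i'\le i}y_{i'}\,p_{M,i'}+2nS\varepsilon.$$

Average over $i\sim\pi$. The sum on the right becomes $y_1\sum_{i'}p_{M,i'}\le\rho_K/J$. Therefore $\gamma\le2nS\varepsilon$, which gives

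$$b\ge\frac{\gamma^2\tau}{4n^2S^2J}.$$

This proves Theorem 3. ∎
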